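\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Geometric-Mean Speed Limit for Flexible Gradient Tracking\\ on Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient tracking framework of Berahas, Bollapragada and Gupta has one constant step size, four symmetric doubly stochastic matrices, a communication probability and a number of consensus steps. Its guarantees stop at the complexity of centralized gradient descent. We study how far they can be improved when the global objective is $\mu$-strongly convex and the local functions, which may be nonconvex, have individual smoothness constants. Let $L$ be the largest constant, and let $\ell$ be the larger of $\mu$ and the lower median. For a fully connected network of fixed size, large $L/\mu$, and communication at every iteration, we prove that the optimal computation complexity is $\Theta(\sqrt{L\ell}/\mu)$. Thus the framework can be faster than centralized gradient descent by an unbounded factor, already on two nodes, and it attains Nesterov's order when $\ell=O(\mu)$. The lower bound holds on every network, and it extends to all communication probabilities if the four matrices commute. The gain is lost, and the optimum is $\Theta(L/\mu)$, if the number of consensus steps is even or if communication is skipped with a fixed positive probability.
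\end{abstract}

\section{Introduction}

We study gradient tracking methods, in which $n$ nodes minimize the average of their local functions by alternating local gradient computations with exchanges between neighbors. Berahas, Bollapragada and Gupta \cite{BBG} place these methods in one randomized framework, \texttt{RGTA}. With probability $p$, an iteration applies $n_c$ consensus steps with four communication matrices, which the user may choose independently. Otherwise, it takes a local step.

The analysis in \cite{BBG} requires a step size of at most $1/L$, so its computation complexity is at least of order $\kappa=L/\mu$. The authors regard the complexity of centralized gradient descent as a ``natural speed limit'' \cite[Section 3.1]{BBG}. If only a common smoothness constant is known, this limit is real: on identical local functions with a common initial point, \texttt{RGTA} is gradient descent. Data are often unevenly distributed, however, and the local constants then differ widely. We ask what the framework can achieve when its parameters may depend on them. The answer involves two of these constants, the largest and the median.

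\subsection{Literature Review}

The update with four matrices was introduced in \cite{BBG0}. It contains DIGing \cite{NOS}, NEXT \cite{DS} and Aug-DGM \cite{XZSX}, each of which is built from a single mixing matrix. Sharper analyses of such methods are known \cite{KLS}. The closest recent result is due to Tian, Chai and Xu \cite{TCX}. They compute exact worst-case rates of DIGing and Aug-DGM for strongly convex local functions with common constants, and show that these methods at best match centralized gradient descent. Computer-aided bounds cover local updates \cite{WW} and agents with different function classes \cite{CH}, and mixing weights have been adapted to heterogeneous gradients \cite{DKJS}. We know of no earlier result that optimizes over the four matrices.

Methods with explicit momentum have computation complexity $O(\sqrt\kappa)$ \cite{SSPY,YLZZ}, and \cite{YLZZ} allows nonconvex local functions. We do not improve on those methods. Our subject is the unmodified update of \cite{BBG}.

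Several ideas in our proofs come from earlier work. The upper bound draws on the view of Nesterov's method \cite{Nes} as two coupled sequences that take short and long steps \cite{AO,Even}. The lower bounds use transfer functions, as in \cite{LRP,TCX}, and the classical Chebyshev argument, as in \cite{AS}. Our spiral counterexample is related to the planar cycles that Goujaud, Taylor and Dieuleveut \cite{GTD} construct for the heavy-ball method.

\subsection{Contributions}

Throughout, the global objective is $\mu$-strongly convex and the local functions are smooth but possibly nonconvex. Let $L$ and $\bar L$ be the largest and the average local smoothness constants, and let $\ell$ be the larger of $\mu$ and the lower median. The lower bounds assume $L\ge100n\mu$, and their constants depend on $n$.

\begin{enumerate}
\item On a fully connected network, we give four commuting matrices for which \texttt{RGTA} with $p=n_c=1$ has complexity $O(\sqrt{\bar L\ell}/\mu)$, with an absolute constant (Theorem~\ref{th:upper}). Centralized gradient descent has complexity $\Theta(\bar L/\mu)$.
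\item On every network, we prove the lower bound $\Omega(\sqrt{L\ell}/\mu)$ for all step sizes, all $n_c$ and all matrices, provided that $p=1$ or the matrices commute (Theorem~\ref{th:lower}). A matching condition strengthens the bound on sparse networks.
\item We prove the lower bound $\Omega((1-p)\kappa)$ for all parameters, and $\Omega(\kappa)$ for even $n_c$ and for the three special cases studied in \cite{BBG} (Theorem~\ref{th:slow}). In particular, raising $n_c$ from one to two can square the optimal complexity.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:alg} states the problem, recalls the framework and defines the new matrices. Section~\ref{sec:theory} proves the upper bounds (Section~\ref{sec:up}) and the lower bounds (Section~\ref{sec:low}), and combines them (Section~\ref{sec:comp}). Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Algorithm}\label{sec:alg}

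This section fixes the notation and describes the methods that we analyze.

\subsection{Decentralized Optimization Problem}

A connected undirected network of $n\ge2$ nodes is to solve
\[
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),
\]
where node $i$ holds $f_i$. We number the nodes so that their smoothness constants satisfy $L_1\ge\dots\ge L_n\ge0$. With $q=\lfloor n/2\rfloor$, we call nodes $1,\dots,q$ \emph{heavy} and the others \emph{light}.

At iteration $k$, node $i$ stores a decision variable $x_{i,k}$ and a tracker $y_{i,k}$. Their concatenations are $\bx_k$ and $\by_k$, their averages are $\bar x_k$ and $\bar y_k$, and $\nabla\mathbf f(\bx_k)$ concatenates the vectors $\nabla f_i(x_{i,k})$. An $n\times n$ matrix acts on concatenated vectors through its Kronecker product with $I_d$. We write $1_n$ for the vector of ones, $e_j$ for a coordinate vector, and $J=1_n1_n^T/n$. Norms are Euclidean, and matrix inequalities are entrywise.

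\subsection{The Randomized Gradient Tracking Framework}

A \emph{communication matrix} is symmetric and doubly stochastic, has a positive diagonal, and has nonzero off-diagonal entries only on edges. It is a \emph{mixing matrix} if it is positive on every edge. The parameters of \texttt{RGTA} \cite{BBG} are communication matrices $W_1,\dots,W_4$, a step size $\alpha>0$, an integer $n_c\ge1$ and a probability $p\in(0,1]$. Put $V_i=W_i^{n_c}$. Starting from any $\bx_0$ and $\by_0=\nabla\mathbf f(\bx_0)$, the method iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
\bx_{k+1}&=S_1\bx_k-\alpha S_2\by_k,\\
\by_{k+1}&=S_3\by_k+S_4\big(\nabla\mathbf f(\bx_{k+1})-\nabla\mathbf f(\bx_k)\big).
\end{aligned}
\end{equation}
Independently at each iteration, $(S_1,\dots,S_4)=(V_1,\dots,V_4)$ with probability $p$, and otherwise all four equal $I$. The update preserves the identity
\begin{equation}\label{eq:track}
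\bar y_k=\frac1n\sum_{i=1}^n\nabla f_i(x_{i,k}).
\end{equation}

Call a vector \emph{block-constant} if it is constant on the heavy nodes and constant on the light nodes. Let $\sigma=q/(n-q)\in[\frac12,1]$, and define
\[
[M(\lambda)]_{ij}=\frac1n\begin{cases}1+\lambda/\sigma&\text{if $i$ and $j$ are heavy},\\ 1+\lambda\sigma&\text{if $i$ and $j$ are light},\\ 1-\lambda&\text{otherwise}.\end{cases}
\]
Equivalently, $M(\lambda)$ is $J$ plus $\lambda$ times the orthogonal projector onto the block-constant vectors with zero mean. These matrices commute. For $-\sigma<\lambda\le1$ they are communication matrices of the fully connected network. Table~\ref{tab} lists the special cases from \cite{BBG} and our choice, \texttt{RGTA-X}.

\begin{table}[ht]
\centering
\caption{Special cases of \texttt{RGTA}. Here $W$ is a mixing matrix and $a,b\in(0,1)$.}\label{tab}
\begin{tabular}{lcccc}\toprule
Method&$W_1$&$W_2$&$W_3$&$W_4$\\\midrule
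\texttt{RGTA-1}&$W$&$I$&$W$&$I$\\
\texttt{RGTA-2}&$W$&$W$&$W$&$I$\\
\texttt{RGTA-3}&$W$&$W$&$W$&$W$\\
\texttt{RGTA-X}&$M(1-a)$&$M(-(1-b)\sigma)$&$M(1-a)$&$M(1)$\\\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The design of \texttt{RGTA-X} has the following informal motivation.
\begin{itemize}
\item \textbf{Exchanged directions:} The heavy block of $W_2$ has entries $b/n$. For small $b$, the gradients of the heavy nodes therefore move mainly the light nodes, which tolerate long steps.
\item \textbf{Slow mixing:} The heavy nodes follow the light nodes at rate $a$. This lag acts as momentum, and it calls for $\alpha a\bar L\lesssim1$.
\item \textbf{Step size:} By symmetry, the gradients of the light nodes move the heavy nodes. The mixing dominates this effect if $\alpha\ell\lesssim a$. The two conditions give $\alpha\lesssim1/\sqrt{\bar L\ell}$.
\end{itemize}
\end{remark}

\section{Convergence Analysis}\label{sec:theory}

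In this section we bound the best rate of \texttt{RGTA} from both sides. We use the assumption of \cite{BBG}, with one smoothness constant per node.

\begin{assumption}\label{as}
The function $f$ is $\mu$-strongly convex, and $\nabla f_i$ is $L_i$-Lipschitz for each $i$.
\end{assumption}

We call such a problem \emph{admissible}, denote its minimizer by $x^*$, and set
\[
L=L_1,\qquad \bar L=\frac1n\sum_iL_i,\qquad \ell=\max\{L_{q+1},\mu\},\qquad\kappa=\frac L\mu .
\]
Note that $L/n\le\bar L\le L$ and $\ell\le2\bar L$. As in \cite{BBG}, the error vector is
\[
r_k=\E\big(\|\bar x_k-x^*\|,\ \|\bx_k-J\bx_k\|,\ \|\by_k-J\by_k\|\big).
\]
By \eqref{eq:track}, $\|r_k\|$ and $\E\|(\bx_k-1_n\otimes x^*,\by_k)\|$ agree up to a factor depending only on $n$ and $L$.

We say that a choice of parameters \emph{has rate} $\rho\in(0,1)$ if there is a constant $C$ such that
\begin{equation}\label{eq:rate}
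\|r_k\|\le C\rho^k\|r_0\|
\end{equation}
for all $k$, all admissible problems in all dimensions, and all $\bx_0$. The constant may depend on the parameters, on $\mu$ and on the $L_i$. The guarantees of \cite{BBG} have this form. Following that paper, and omitting the factor $\log(1/\epsilon)$, we call $1/(1-\rho)$ the \emph{computation complexity} and $pn_c/(1-\rho)$ the \emph{expected communication complexity}.

\subsection{Upper Bounds}\label{sec:up}

Consider \texttt{RGTA-X} with $p=n_c=1$ and
\begin{equation}\label{eq:par}
b=\delta\sqrt{\ell/\bar L},\qquad a=\delta b,\qquad\alpha=\frac{\delta^3}{\sqrt{\bar L\ell}},
\end{equation}
where $\delta\le\frac14$ is a small absolute constant. Then
\begin{equation}\label{eq:rel}
\alpha\mu\le\alpha\ell=\delta a,\qquad b\le2\delta,\qquad\alpha b\bar L=\delta^4 .
\end{equation}
Normalize $x^*=0$ and $f(x^*)=0$. Write $f=F+\Phi$, where $F=\frac1n\sum_{i\le q}f_i$ and $\Phi=\frac1n\sum_{i>q}f_i$. The gradient of $\Phi$ is $\ell$-Lipschitz.

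For $k\ge1$, both $\bx_k$ and $\by_k$ are block-constant. We drop the index $k$ and mark the next iterate by $+$. The heavy nodes hold $x=\bar x-D$ and the light nodes hold $z=\bar x+\sigma D$, for some $D\in\mathbb R^d$. Define
\[
G=\alpha\nabla f(x),\qquad\Delta=\alpha(\nabla\Phi(z)-\nabla\Phi(x)),\qquad E=\alpha(1-b)\sigma\,(y_{1,k}-\bar y_k).
\]
The average gradient of the heavy nodes exceeds the overall average by $(\nabla F(x)-\sigma\nabla\Phi(z))/\sigma$. Hence \eqref{eq:alg} and \eqref{eq:track} become
\begin{equation}\label{eq:red}
\bar x^+=\bar x-G-\Delta,\qquad D^+=(1-a)D-E,\qquad E^+=(1-a)E+(1-b)(\Gamma^+-\Gamma),
\end{equation}
where
\[
\Gamma=\alpha(\nabla F(x)-\sigma\nabla\Phi(z))=G-\sigma\Delta-(1+\sigma)\alpha\nabla\Phi(x).
\]
With $c=1+(1-b)\sigma$, we introduce
\[
v=aD,\qquad w=E-(1-b)(G-\sigma\Delta),\qquad u=v+w-c\Delta.
\]
Our Lyapunov function is $\Psi=K+U-B+T$, where
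\begin{align*}
K&=\frac{\|v\|^2+\|w\|^2}{2a},& U&=\alpha f(x)-\ip Gu,\\
B&=\alpha\big(\Phi(z)-\Phi(x)-\ip{\nabla\Phi(x)}{z-x}\big),& T&=\frac{\alpha\mu}2\big(\|\bar x\|^2-\|D\|^2\big).
\end{align*}

\begin{lemma}\label{lem:lyap}
Suppose Assumption~\ref{as} holds and $\delta$ is a sufficiently small absolute constant. Let $\Psi_0=\alpha f(x)+K$. Then, for all $k\ge1$,
\[
\tfrac12\Psi_0\le\Psi\le4\Psi_0\qquad\text{and}\qquad\Psi^+\le(1-\alpha\mu/4)\Psi .
\]
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides absolute constants that do not depend on $\delta$. Let $S^2=\|v\|^2+\|w\|^2+b\|G\|^2$. Since $\|z-x\|\le2\|v\|/a$, the relations \eqref{eq:par} and \eqref{eq:rel} give
\[
\|\Delta\|\le2\delta\|v\|,\qquad bG=O(\sqrt\delta S),\qquad a(\|G\|^2+S^2)=O(\delta S^2).
\]
In particular, $E=G+w+O(\sqrt\delta S)$. From \eqref{eq:red} we obtain
\begin{align*}
x^+-x&=-G-\Delta+v+E=u-bG=O(S),\\
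z^+-z&=-G-\Delta-\sigma(v+E)=-cG+O(S),\\
v^+-v&=-a(v+E)=-a\big(G+v+w+O(\sqrt\delta S)\big),\\
w^+-w&=-aE-(1-b)(1+\sigma)\alpha\big(\nabla\Phi(x^+)-\nabla\Phi(x)\big)=-a\big(G+w+O(\sqrt\delta S)\big).
\end{align*}
Also, $\|\Delta^+-\Delta\|\le\delta a(\|x^+-x\|+\|z^+-z\|)$, so $u^+-u=O(a(\|G\|+S))$.

We first consider $K$. Expanding the squares and using $|\ip vw|\le\frac12(\|v\|^2+\|w\|^2)$ yields
\begin{equation}\label{eq:K}
K^+-K\le-\ip G{v+w}-\tfrac12(\|v\|^2+\|w\|^2)+O(\sqrt\delta S^2).
\end{equation}

Next, $f$ is convex with an $\bar L$-Lipschitz gradient. By \cite[Theorem 2.1.5]{Nes},
\begin{align*}
\alpha f(x^+)-\alpha f(x)&\le\ip{G^+}{u-bG}-\frac{\|G^+-G\|^2}{2\alpha\bar L}\\
&\le\ip{G^+}u-\frac b2\big(\|G\|^2+\|G^+\|^2\big),
\end{align*}
where the second inequality uses $b\le1/(\alpha\bar L)$. Moreover,
\[
-\ip{G^+}{u^+-u}-\frac b2\|G^+\|^2\le\frac{\|u^+-u\|^2}{2b}=O(\delta^2S^2).
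\]
It follows that
\begin{equation}\label{eq:U}
U^+-U\le\ip Gu-\frac b2\|G\|^2+O(\delta^2S^2).
\end{equation}

For $B$, we expand $\Phi(z^+)$ at $z$ and $\Phi(x^+)$ at $x$. This gives
\begin{align}
B^+-B&=\ip\Delta{z^+-z}-\alpha\ip{\nabla\Phi(x^+)-\nabla\Phi(x)}{z^+-x^+}+O\big(\alpha\ell(\|G\|^2+S^2)\big)\notag\\
&=-c\ip\Delta G+O(\delta S^2),\label{eq:B}
\end{align}
where the second equality uses $\alpha\ell=\delta a$ and $\|z^+-x^+\|\le2\|v^+\|/a=O(S/a)$.

Finally, $D^+-D=-G+O(S)$, $\bar x=x+D$ and $\|D\|\le S/a$. Therefore
\begin{align}
T^+-T&=-\alpha\mu\ip{G+\Delta}x+O\big(\alpha\mu(\|D\|S+\|G\|^2+S^2)\big)\notag\\
&\le-\alpha^2\mu f(x)+O(\delta S^2).\label{eq:T}
\end{align}
The inequality uses strong convexity, in the form $\ip Gx\ge\alpha f(x)+\frac{\alpha\mu}2\|x\|^2$, together with $-\alpha\mu\ip\Delta x\le\frac12(\alpha\mu)^2\|x\|^2+\frac12\|\Delta\|^2$.

When we combine \eqref{eq:K}--\eqref{eq:T}, the inner products with $G$ cancel by the definition of $u$. For small $\delta$,
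\[
\Psi^+-\Psi\le-\alpha^2\mu f(x)-\tfrac14S^2\le-\alpha\mu\Psi_0 ,
\]
because $S^2/4\ge aK/2\ge\alpha\mu K$.

It remains to compare $\Psi$ with $\Psi_0$. We have $\|G\|^2\le2\alpha^2\bar Lf(x)$, $\|u\|^2=O(aK)$ and $a\alpha\bar L=\delta^5$, so $\ip Gu=O(\delta^{5/2}\Psi_0)$. Also, $|B|\le4\delta K$ and $-\delta K\le T\le2\alpha f(x)+\delta K$. These bounds give $\frac12\Psi_0\le\Psi\le4\Psi_0$ for small $\delta$, and the contraction follows.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{as} holds and the network is fully connected. Then \texttt{RGTA-X} with $p=n_c=1$ and the parameters \eqref{eq:par} has rate $1-\alpha\mu/8$. Its computation and communication complexities are $O(\sqrt{\bar L\ell}/\mu)$, with an absolute constant. The bound \eqref{eq:rate} holds for every initial pair $(\bx_0,\by_0)$ that satisfies \eqref{eq:track}.
\end{theorem}

\begin{proof}
For $k\ge1$, the quantities $\Psi_0$, $\|\bar x\|^2+\|D\|^2+\|E\|^2$ and $\|r_k\|^2$ agree up to factors that depend only on $n$, $\mu$ and the $L_i$. The first iteration increases the error by at most such a factor. Lemma~\ref{lem:lyap} and $\sqrt{1-\alpha\mu/4}\le1-\alpha\mu/8$ complete the proof.
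\end{proof}

For example, two nodes with $L_2=O(\mu)$ reach complexity $O(\sqrt\kappa)$. With more consensus steps, the computation complexity carries over to some sparse networks.

\begin{corollary}\label{cor:sparse}
Suppose Assumption~\ref{as} holds, $n$ is even, the heavy and the light nodes each induce a connected subnetwork, and a perfect matching joins the two groups. For $p=1$ and every sufficiently large odd $n_c$, some choice of parameters has computation complexity $O(\sqrt{\bar L\ell}/\mu)$. The threshold on $n_c$ may depend on the network, on $\mu$ and on the $L_i$.
\end{corollary}

\begin{proof}
Keep \eqref{eq:par}. Let $W_4$ be block diagonal, with a mixing matrix for each group, and let $\Pi$ be the permutation matrix of the matching. Take
\[
W_1=W_3=(1-t)W_4+t\Pi,\qquad W_2=t'I+(1-t')\Pi,
\]
where $(1-2t)^{n_c}=1-a$ and $(1-2t')^{n_c}=1-b$. On the orthogonal complement of the block-constant vectors, the norms of $W_4$ and $W_1$ are bounded away from one, uniformly in $n_c$. Thus $V_4\to M(1)$ and $V_1=V_3\to M(1-a)$ as $n_c\to\infty$. The matrix $V_2=\frac b2I+(1-\frac b2)\Pi$ agrees with $M(-(1-b))$ on block-constant vectors. After its first step, the limiting iteration is therefore \texttt{RGTA-X}.

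Let $\rho=1-\alpha\mu/16$ and $\mathbf e=(\bx-1_n\otimes x^*,\by)$. By Theorem~\ref{th:upper}, there is an integer $k_0$ such that $k_0$ limiting iterations multiply $\|\mathbf e\|$ by at most $\rho^{k_0}/2$, from every state satisfying \eqref{eq:track}. The actual and limiting updates preserve \eqref{eq:track}, fix $\mathbf e=0$, and have Lipschitz constants bounded in terms of $\alpha$ and $L$. They differ by $o(1)\|\mathbf e\|$ as $n_c\to\infty$, uniformly over admissible problems. For large $n_c$, then, $k_0$ actual iterations multiply $\|\mathbf e\|$ by at most $\rho^{k_0}$. Hence the parameters have rate $\rho$.
\end{proof}

We also need an upper bound for arbitrary $p$ and $n_c$. Bounds of this type are standard for local methods with drift correction \cite{GHR,Mitra}. We include a proof that covers Assumption~\ref{as}.

\begin{lemma}\label{lem:std}
Suppose Assumption~\ref{as} holds and the network is fully connected. For all $p$ and $n_c$, \texttt{RGTA-3} with $W=J$ and $\alpha=p/(5L)$ has computation complexity at most $10\kappa/p$.
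\end{lemma}

\begin{proof}
Let $X=\|\bx-J\bx\|^2/n$ and $Y=\|\by-J\by\|^2/n$. Communication sets both to zero. Since $(1-p)(s+t)^2\le(1-\frac p2)s^2+\frac2pt^2$, the conditional expectations satisfy
\[
\E X^+\le\Big(1-\frac p2\Big)X+\frac{2\alpha^2}pY,\qquad
\E Y^+\le\Big(1-\frac p2\Big)Y+\frac{2\alpha^2L^2}p\big(Y+\|\bar y\|^2\big).
\]
With $f(x^*)=0$, smoothness, strong convexity and $\|\bar y-\nabla f(\bar x)\|^2\le L^2X$ give
\[
f(\bar x^+)\le(1-\alpha\mu)f(\bar x)-\frac\alpha4\|\bar y\|^2+\frac\alpha2L^2X .
\]
Hence $Z=f(\bar x)+\frac\alpha p(2L^2X+Y)$ satisfies
\[
\E Z^+\le Z-\alpha\mu f(\bar x)-\frac\alpha4(2L^2X+Y)\le(1-\alpha\mu)Z.
\]
Jensen's inequality yields the rate $1-\alpha\mu/2$.
\end{proof}

\subsection{Lower Bounds}\label{sec:low}

The network and the parameters are now arbitrary. \emph{Throughout this subsection, we assume that $L\ge100n\mu$ and that the parameters have rate $\rho$.} The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may change between occurrences.

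For $\operatorname{Re}s>0$, define
\[
R_i(s)=s\big((1+s)I-V_i\big)^{-1}=\sum_{k\ge0}\frac{s\,V_i^k}{(1+s)^{k+1}},\qquad P(s)=R_1(s)V_2R_3(s)V_4 .
\]
The entry $P_{ij}(s)$ measures how strongly a gradient at node $j$ moves node $i$ over about $1/s$ iterations. We will show that a long step size forces $P_{11}$ to be small, while double stochasticity forces some entry among the nodes $1,\dots,q+1$ to be large. This imbalance produces a problem on which the method fails. We begin with the properties of $P$.

\begin{lemma}\label{lem:P}
For real $0<s\le s'$, the following statements hold.
\begin{enumerate}
\item[(a)] $P(s)$ is doubly stochastic, $P(s)\ge n^{-2}V_2V_4$, and $P(s)\ge n^{-2}P(s')$.
\item[(b)] The entries of $P$ are ratios of polynomials in $s$ of degree at most $2n$ with nonnegative coefficients and a common denominator.
\item[(c)] $P(s)\to J$ as $s\to0$.
\end{enumerate}
\end{lemma}

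\begin{proof}
If $A$ is doubly stochastic and positive semidefinite, then $A-J$ is positive semidefinite. Its diagonal is thus nonnegative, and
\begin{equation}\label{eq:psd}
A\ge I/n.
\end{equation}
This applies to $R_i(s)$. The resolvent identity gives
\[
R_i(s)=\frac s{s'}R_i(s')+\Big(1-\frac s{s'}\Big)R_i(s)R_i(s')\ge\frac1nR_i(s').
\]
Together these prove (a).

For the Laplacian $\mathcal L$ of a graph with nonnegative weights, the matrix-forest theorem \cite{CA} expresses the coefficients of $\det(sI+\mathcal L)$ and $\operatorname{adj}(sI+\mathcal L)$ as total weights of sets of rooted spanning forests. In particular, they are nonnegative. Taking $\mathcal L=I-V_1$ and $\mathcal L=I-V_3$ proves (b).

For (c), suppose the graph of $V_1$ has a component that does not contain node~1. Let $\bx_0$ be its indicator vector, let $f_1(x)=n\mu x^2/2$, and let the other functions vanish. The iterates never move, contrary to \eqref{eq:rate}. So the graph is connected, $R_1(s)\to J$, and $P(s)\to J$.
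\end{proof}

Our first test problem, $\mathcal Q(j,h)$, has $d=1$, $f_j(x)=hx^2/2$, all other functions zero, and $\bx_0=1_n$. It is admissible for $h\in[n\mu,L_j]$, and $\E\|(\bx_k,\by_k)\|\le C'\rho^k$ uniformly on this interval. For each outcome of the random choices, $\bx_k$ and $\by_k$ are polynomials in $h$ of degree at most $k+1$.

We use the extremal property of Chebyshev polynomials \cite{Riv} in the following form. If $g$ is a real polynomial of degree at most $k$, $h_0<h_1$ and $t>0$, then
\begin{equation}\label{eq:cheb}
\big|g\big(h_0-t(h_1-h_0)\big)\big|\le\nu^k\max_{[h_0,h_1]}|g|,\qquad\text{where }\nu>1\text{ and }\frac{(\nu-1)^2}{4\nu}=t .
\end{equation}

\begin{lemma}\label{lem:basic}
We have $(1-p)\alpha L\le2$, $\ 1-\rho\le3\sqrt{n/\kappa}$, and $1-\rho\le C_n\alpha\mu$.
\end{lemma}

\begin{proof}
On $\mathcal Q(1,L)$, the first $k$ iterations are all local with probability $(1-p)^k$, and then $x_{1,k}=(1-\alpha L)^k$. Thus $(1-p)(\alpha L-1)<1$, which gives the first bound.

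On $\mathcal Q(1,h)$, the polynomial $\E\bar x_k$ equals one at $h=0$. Applying \eqref{eq:cheb} with $t=n\mu/(L-n\mu)$ and letting $k\to\infty$ gives $\rho\nu\ge1$. Hence $1-\rho\le1-1/\nu\le2\sqrt t$, which gives the second bound.

For the third, take $\mathcal Q(1,h)$ with $h=n\mu$, and define
\begin{equation}\label{eq:tr}
(X(s),Y(s))=\sum_{k\ge0}\frac{s}{(1+s)^{k+1}}\,\E(\bx_k,\by_k).
\end{equation}
The series converges for $|1+s|>\rho$, and $X(0)=0$. Put $H=he_1e_1^T$ and $A_i=p(I-V_i)$. Taking expectations in \eqref{eq:alg} and summing gives
\begin{align*}
(sI+A_1)(X-1_n)&=-\alpha\big(pV_2+(1-p)I\big)Y,\\
(sI+A_3)Y&=she_1-V_4HA_1X-\alpha\big(pV_4HV_2+(1-p)H\big)Y .
\end{align*}
The $A_i$ are positive semidefinite. For real $s>0$, the first equation therefore gives $\|X-1_n\|\le\alpha\|Y\|/s$ and $\|A_1X\|\le\alpha\|Y\|$. The second then gives $s\|Y\|\le sh+2\alpha h\|Y\|$. Consequently,
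\[
|X_1(s)-1|\le2\alpha h/s\qquad\text{for }s\ge4\alpha h .
\]
Let $\gamma=1-\rho$. We may assume $\gamma\ge4\alpha h$, since otherwise the bound holds. The means obey a linear recursion in dimension $2n$, so $X_1-1$ is rational of degree at most $2n$. It has no pole in $|s|<\gamma$. Write it as $g(s)/\prod_l(1-s/s_l)$, where $|s_l|\ge\gamma$. Then $g(0)=-1$, and $|g|\le3^{2n}\cdot2\alpha h/\gamma$ on $[\gamma,2\gamma]$. Now \eqref{eq:cheb} with $t=1$, for which $\nu<6$, gives $\gamma\le2\cdot18^{2n}\alpha h$.
\end{proof}

By Lemma~\ref{lem:basic}, a fast rate requires a long step. The next lemma shows that a node with large curvature must then be almost unaffected by its own gradient.

\begin{lemma}\label{lem:diag}
If $0<s\le1$, $1-p\le s/4$ and $s^2L_j\ge100n\mu$, then $\alpha L_jsP_{jj}(s)\le32$.
\end{lemma}

\begin{proof}
Consider the iterates on $\mathcal Q(j,h)$ when every iteration communicates. They are bounded by $C'p^{-k}$ for $h\in[n\mu,L_j]$. Evaluate these polynomials at $h=-s/(\alpha P_{jj}(s))$. By \eqref{eq:cheb} with $t=(n\mu+|h|)/(L_j-n\mu)$, the resulting iterates are $O((\nu/p)^k)$.

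Suppose $\nu<p(1+s)$. Then the series \eqref{eq:tr}, formed from these deterministic iterates, converges at $s$. Its sum satisfies
\[
X-1_n=-\frac\alpha sR_1V_2Y,\qquad Y=hR_3\big(e_j+(X_j-1)V_4e_j\big).
\]
Eliminating $Y$ gives
\[
\Big(1+\frac{\alpha h}sP_{jj}\Big)(X_j-1)=-\frac{\alpha h}s\,[R_1V_2R_3]_{jj}.
\]
The left side is zero. The right side is positive, because all three matrices are nonnegative with positive diagonals. This contradiction shows that $\nu\ge p(1+s)\ge1+s/2$, so $t\ge s^2/24$. Since $n\mu\le s^2L_j/100$,
\[
|h|=t(L_j-n\mu)-n\mu\ge\Big(\frac{0.99}{24}-0.01\Big)s^2L_j=\frac{s^2L_j}{32}.\qedhere
\]
\end{proof}

These lemmas already identify several families in which the speed limit of \cite{BBG} holds up to a constant.

\begin{theorem}\label{th:slow}
Suppose $L\ge100n\mu$ and the parameters have rate $\rho$ under Assumption~\ref{as}. Then
\[
\frac1{1-\rho}\ge c_n\max\{\sqrt\kappa,(1-p)\kappa\}.
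\]
Moreover, $1/(1-\rho)\ge c_n\kappa$ if $n_c$ is even, if $W_2=W_4$, or if the method is \texttt{RGTA-1}, \texttt{RGTA-2} or \texttt{RGTA-3}.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}, and it implies the second when $p<3/4$. For $p\ge3/4$, Lemmas~\ref{lem:basic} and~\ref{lem:diag} reduce the second claim to $P_{11}(1)\ge c_n$.

If $n_c$ is even, \eqref{eq:psd} applies to $V_2$ and $V_4$. If $W_2=W_4$, as in \texttt{RGTA-1} and \texttt{RGTA-3}, it applies to $V_2V_4$. In both cases Lemma~\ref{lem:P}(a) gives $P_{11}(1)\ge n^{-4}$. For \texttt{RGTA-2}, the bounds $R_1(1)\ge V_1/4$ and $R_3(1)\ge I/2$ give $P(1)\ge V_1^2/8\ge I/(8n)$.
\end{proof}

We now turn to general matrices. Let $m$ be the smallest integer such that the nodes $1,\dots,m$ cannot be assigned distinct neighbors outside $\{1,\dots,m\}$. Then $2\le m\le q+1$, and $m=q+1$ for the fully connected network.

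\begin{lemma}\label{lem:hall}
There are $i,j\le m$ such that $P_{ij}(s)\ge c_n$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\{1,\dots,m\}$, with indicator vector $1_{\mathcal D}$. We claim that $1_{\mathcal D}^TAB1_{\mathcal D}>0$ for all symmetric doubly stochastic $A$ and $B$ supported on the edges and the diagonal.

Otherwise, the supports $\mathcal S_A$ of $A1_{\mathcal D}$ and $\mathcal S_B$ of $B1_{\mathcal D}$ are disjoint. For $i\in\mathcal D\setminus\mathcal S_A$, row $i$ of $A$ vanishes on $\mathcal D$, and by symmetry it is supported in $\mathcal S_A$. For $i\in\mathcal D\cap\mathcal S_A$, we have $i\notin\mathcal S_B$, so row $i$ of $B$ is likewise supported in $\mathcal S_B\setminus\mathcal D$. Stack these $m$ rows. The resulting matrix has row sums one and column sums at most one, and it is supported on edges leaving $\mathcal D$. Every subset of $\mathcal D$ therefore has at least as many neighbors outside $\mathcal D$ as it has elements. Hall's marriage theorem now contradicts the definition of $m$.

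By compactness, $1_{\mathcal D}^TAB1_{\mathcal D}\ge c_n$. By \eqref{eq:psd}, $V_l\ge I/n$ for even $n_c$ and $V_l\ge W_l/n$ for odd $n_c$. Hence $1_{\mathcal D}^TV_2V_4\,1_{\mathcal D}\ge c_n$, and Lemma~\ref{lem:P}(a) completes the proof.
\end{proof}

Our counterexamples have iterates that grow geometrically. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

\begin{lemma}\label{lem:grow}
Let $\operatorname{Re}s>0$, $\lambda=1+s$ and $p|\lambda|\ge1$.
\begin{enumerate}
\item[(a)] Let $\eta\in\mathbb C^n$ and $\xi=-\frac\alpha sP(s)\eta\ne0$. No admissible problem on $\mathbb C$ satisfies $\nabla f_l(\lambda^k\xi_l)=\lambda^k\eta_l$ for all nodes $l$ and all $k\ge0$.
\item[(b)] If $s$ is real and $H=\operatorname{diag}(h_1,\dots,h_n)$ is real, with $|h_l|\le L_l$ and $\sum_lh_l\ge n\mu$, then $\det(I+\frac\alpha sP(s)H)>0$.
\end{enumerate}
\end{lemma}

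\begin{proof}
Suppose the problem in (a) exists, and put $\upsilon=R_3(s)V_4\eta$. Add to each $f_l$ the linear function with gradient $\upsilon_l-\eta_l$. These functions sum to zero, so $f$ and the smoothness constants do not change. Starting from $\bx_0=\xi$ now gives $\by_0=\upsilon$. We have
\[
(\lambda I-V_1)\xi=-\alpha V_2\upsilon,\qquad(\lambda I-V_3)\upsilon=sV_4\eta.
\]
Therefore $(\bx_k,\by_k)=\lambda^k(\xi,\upsilon)$ whenever the first $k$ iterations communicate. This event has probability $p^k$, so $r_k$ does not tend to zero, a contradiction.

The determinant in (b) tends to one as $s\to\infty$. If it is not positive at $s$, it vanishes at some $s'\ge s$. A null vector $\xi$, with $\eta=H\xi$ and $f_l(w)=h_l|w|^2/2$, then contradicts (a) at $s'$.
\end{proof}

The next lemma is the central step. It says that a node which moves another node must also move itself, provided that both can have enough curvature. For noncommuting matrices, we prove it by sending the two nodes along disjoint spirals. Their local functions can then cancel in the sum $f$ without cancelling along the iterates.

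\begin{lemma}\label{lem:spiral}
Suppose $p=1$ or the four matrices commute. Let $s_0,\tau\in(0,1]$ with $1-p\le s_0/4$, and set $\varepsilon(\tau)=\tau^2e^{-25n}/(2n^2)$. There is a constant $C_n$ such that, if
\begin{equation}\label{eq:budget}
P_{ij}(s_0)\ge\tau\qquad\text{and}\qquad\min\{L_i,L_j\}\ge C_n\Big(\mu+\frac{s_0}{\alpha\,\varepsilon(\tau)}\Big),
\end{equation}
then $P_{jj}(s_0)>\varepsilon(\tau)$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon(\tau)$ and suppose $P_{jj}(s_0)\le\varepsilon$. Then $i\ne j$.

If the matrices commute, $P$ is symmetric. Take $h_i=h_j=n\mu+s_0/(\alpha\varepsilon)$ and all other $h_l$ zero. With $g=\alpha h_i/s_0\ge5/\tau^2$, the determinant in Lemma~\ref{lem:grow}(b) at $s_0$ is at most $1+2g-g^2\tau^2/2<0$. This is a contradiction.

Now let $p=1$, with arbitrary matrices. We first choose a complex growth factor. By Lemma~\ref{lem:P}(c), there is $s_1\in(0,s_0]$ with $P_{jj}(s_1)=\varepsilon$. By Lemma~\ref{lem:P}(a), $P_{ij}(s_1)\ge\tau/n^2$. For $0\le t\le1/(2n)$, put
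\[
s=s_1e^{\mathrm it},\qquad\lambda=1+s,\qquad\phi=\frac{P_{ij}(s)}{P_{jj}(s)},\qquad\omega=\frac{\arg\lambda}{\ln|\lambda|}.
\]
Let $g$ be a nonzero polynomial of degree at most $2n$ with nonnegative coefficients. Each of its nonzero terms has argument in $[0,1]$ at $s$. Thus $\arg g(s)\in[0,1]$ and $g(s_1)/2\le|g(s)|\le g(s_1)$. Lemma~\ref{lem:P}(b) gives
\[
|P_{jj}(s)|\ge\varepsilon/2,\qquad|\arg\phi|\le1,\qquad\ln|\phi|\ge25n .
\]
Also, $\frac12s_1\sin t\le\arg\lambda\le s_1t$ and $s_1/2\le\ln|\lambda|\le s_1$, so $\frac12\sin t\le\omega\le\frac12$. The continuous function $t\mapsto\omega\ln|\phi|-\arg\phi$ vanishes at $t=0$. At $t=1/(2n)$ we have $\omega\ge1/(5n)$, so the function is at least $4$. Fix $t$ such that
\begin{equation}\label{eq:phase}
\omega\ln|\phi|-\arg\phi=\pi .
\end{equation}

Next, we construct the problem. Let $\zeta=n\mu+s/(\alpha P_{jj}(s))$, and choose real $A$ and $B$ with $2A+(\mathrm i-\omega)B=\zeta$. Then $|A|,|B|\le|\zeta|$. The $2\pi$-periodic function
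\[
\chi(\vartheta)=\tfrac12(1+\cos\vartheta)(A+B\sin\vartheta)
\]
satisfies $\chi(0)=A$, $\chi'(0)=B$ and $\chi(\pi)=\chi'(\pi)=0$. Define $\psi(0)=0$ and, for $w\ne0$,
\[
\psi(w)=|w|^2\chi(\vartheta(w)),\qquad\vartheta(w)=\arg w-\omega\ln|w|.
\]
Direct differentiation gives
\[
\nabla\psi(w)=w\,\big[2\chi(\vartheta(w))+(\mathrm i-\omega)\chi'(\vartheta(w))\big].
\]
This gradient is continuous at zero, and elsewhere its derivative is bounded by an absolute multiple of $|\zeta|\le n\mu+2s_0/(\alpha\varepsilon)$. Let
\[
f_i=\psi,\qquad f_j(w)=\frac{n\mu}2|w|^2-\psi(w),
\]
and let the other functions vanish. Then $f(w)=\mu|w|^2/2$, and the problem is admissible by \eqref{eq:budget}.

Finally, modulo $2\pi$ we have $\vartheta(\lambda^k)=0$, and $\vartheta(\phi\lambda^k)=\pi$ by \eqref{eq:phase}. Therefore
\[
\nabla f_j(\lambda^k)=-\frac{s\lambda^k}{\alpha P_{jj}(s)},\qquad\nabla f_i(\phi\lambda^k)=0 .
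\]
For $\eta=-se_j/(\alpha P_{jj}(s))$, the vector $\xi=-\frac\alpha sP(s)\eta$ has $\xi_j=1$ and $\xi_i=\phi$. This contradicts Lemma~\ref{lem:grow}(a).
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{th:lower}
Suppose $L\ge100n\mu$, the parameters have rate $\rho$ under Assumption~\ref{as}, and either $p=1$ or the four matrices commute. There is a constant $\Lambda$, depending only on $n$, such that $L_m\ge\Lambda\mu$ implies $\alpha\le\Lambda/\sqrt{LL_m}$. For every value of $L_m$,
\begin{equation}\label{eq:main}
\frac1{1-\rho}\ \ge\ c_n\frac{\sqrt{L\max\{L_m,\mu\}}}\mu\ \ge\ c_n\frac{\sqrt{L\ell}}\mu .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_1$ be the constant in Lemma~\ref{lem:hall}, and set $\varepsilon_1=\varepsilon(\tau_1)$ and $\tau_2=\varepsilon_1^2/6$. We take $\Lambda$ sufficiently large in terms of these numbers and $n$. Suppose that $L_m\ge\Lambda\mu$ and $\alpha>\Lambda/\sqrt{LL_m}$. Define
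\[
s=\min\big\{1,\max\{\sqrt{L_m/L},\ \alpha\mu\}\big\},
\]
and write $P=P(s)$. Then
\[
s^2L\ge\Lambda\mu,\qquad\alpha Ls\ge\Lambda,\qquad\max\Big\{\mu,\frac s\alpha\Big\}\le\frac{L_m}\Lambda,\qquad1-p\le\frac2{\alpha L}\le\frac s4,
\]
where the last estimate uses Lemma~\ref{lem:basic}. Lemma~\ref{lem:diag} gives $P_{11}\le32/\Lambda$. In addition, the second condition in \eqref{eq:budget} holds with $s_0=s$ for all nodes $i,j\le m$ and for $\tau\in\{\tau_1,\tau_2\}$.

By Lemmas~\ref{lem:hall} and~\ref{lem:spiral}, some $j\le m$ has $P_{jj}>\varepsilon_1$. In particular, $j\ne1$. If $s=1$, Lemma~\ref{lem:diag} at node $j$ would give $P_{jj}\le32/(\alpha L_m)\le32/\Lambda$. Hence $s<1$, and so $\alpha\mu\le s$. Furthermore, $P_{j1}<\tau_2$, since otherwise Lemma~\ref{lem:spiral} would give $P_{11}>\varepsilon(\tau_2)>32/\Lambda$.

We now give node $j$ negative curvature and compensate for it at node~1. Put
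\[
g_j=\frac2{P_{jj}}\le\frac2{\varepsilon_1},\qquad g_1=g_j+\frac{n\alpha\mu}s\le\frac3{\varepsilon_1},\qquad h_j=-\frac{sg_j}\alpha,\qquad h_1=\frac{sg_1}\alpha,
\]
with all other $h_l$ zero. Then $h_1+h_j=n\mu$ and $|h_j|\le h_1\le3L_m/(\varepsilon_1\Lambda)\le L_m$. However,
\[
\det\Big(I+\frac\alpha sPH\Big)=(1+g_1P_{11})(1-g_jP_{jj})+g_1g_jP_{1j}P_{j1}<-1+\frac{6\tau_2}{\varepsilon_1^2}=0 .
\]
This contradicts Lemma~\ref{lem:grow}(b) and proves the bound on $\alpha$.

If $L_m\ge\Lambda\mu$, then \eqref{eq:main} follows from $1-\rho\le C_n\alpha\mu$. Otherwise it follows from $1-\rho\le3\sqrt{n/\kappa}$. The last inequality in \eqref{eq:main} holds because $m\le q+1$.
\end{proof}

Theorem~\ref{th:lower} shows that the step size in \eqref{eq:par} has the largest possible order when $L_{q+1}\ge\Lambda\mu$. It also shows that additional consensus steps cannot replace a matching. On a star network, for instance, $m=2$. Under the hypotheses of the theorem, the complexity is then at least $c_n\sqrt{L_1L_2}/\mu$ for every $n_c$.

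\subsection{Computation and Communication Complexity}\label{sec:comp}

We now combine the bounds. The \emph{optimal complexity} of a family of parameter choices is the infimum of $1/(1-\rho)$ over all rates of its members.

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{as} holds, $L\ge100n\mu$, and the network is fully connected. With constants depending only on $n$, and with all unspecified parameters free, the optimal computation complexity is
\begin{enumerate}
\item[(a)] $\Theta(\sqrt{L\ell}/\mu)$ over all choices with $p=1$;
\item[(b)] $\Theta(\sqrt{L\ell}/\mu)$ over all choices with commuting matrices;
\item[(c)] $\Theta(\kappa)$ for each given even $n_c$, and over all choices with $W_2=W_4$;
\item[(d)] between $c_n(1-p)\kappa$ and $10\kappa/p$ for each given $p<1$.
\end{enumerate}
In case (a), the optimal communication complexity has the same order.
\end{corollary}

\begin{proof}
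Theorems~\ref{th:upper} and~\ref{th:lower} give (a) and (b). Lemma~\ref{lem:std} and Theorem~\ref{th:slow} give (c) and (d). When $p=1$, the communication complexity is at least the computation complexity, and the two are equal in Theorem~\ref{th:upper}.
\end{proof}

By Corollary~\ref{cor:sparse}, the computation complexities in (a) and (b) also hold on the networks described there.

\subsubsection*{Comparison with Gradient Descent}

With its best constant step size, centralized gradient descent has complexity $\Theta(\bar L/\mu)$ on admissible problems. \texttt{RGTA-X} improves this by a factor of order $\sqrt{\bar L/\ell}$. For fixed $n$, $p=1$ and a fully connected network, an unbounded improvement is possible exactly when $L/\ell\to\infty$. This requires at least half of the nodes to have smoothness constants that are $o(L)$. Nesterov's order $\sqrt\kappa$ is attained exactly when $\ell=O(\mu)$.

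\subsubsection*{Effect of $n_c$ and $p$}

The bounds of \cite{BBG}, which concern $\alpha\le1/L$, improve monotonically with $n_c$. The optimal complexity does not. When $\ell=O(\mu)$, Corollary~\ref{cor:main} and Theorem~\ref{th:upper} show that it is $\Theta(\sqrt\kappa)$ for $n_c=1$ and $\Theta(\kappa)$ for $n_c=2$. Likewise, any fixed probability of skipping communication removes the acceleration. This last statement concerns the expected error $r_k$, which is the criterion of \cite{BBG}.

One regime is not settled. If arbitrary parameters have a rate $\rho<p$, then the event that every iteration communicates shows that the same matrices and step size have rate $\rho/p$ at $p=1$. The step size bound of Theorem~\ref{th:lower} then applies. Together with Lemma~\ref{lem:basic}, this gives
\[
\frac1{1-\rho}\ge c_n\min\Big\{\frac{\sqrt{L\ell}}\mu,\ \frac1{1-p}\Big\}
\]
for all parameters. In view of Theorem~\ref{th:slow}, an order better than $\sqrt{L\ell}/\mu$ would require noncommuting matrices and $\mu/\sqrt{L\ell}\ll1-p\ll\sqrt{\ell/L}$. We have not excluded that possibility.

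\section{Conclusions}\label{sec:conc}

We have determined the optimal computation complexity of the framework of \cite{BBG} on a fully connected network of fixed size, for large condition numbers, when every iteration communicates or the four matrices commute. It is the geometric mean of $L/\mu$ and $\ell/\mu$. The freedom to choose the four matrices separately is essential, since the three standard special cases stay at order $L/\mu$.

The results have limitations. The constants in our lower bounds deteriorate exponentially with $n$, and the absolute constant in the upper bound is not optimized. Theorem~\ref{th:lower} uses nonconvex local functions, as Assumption~\ref{as} permits, so the optimum may be smaller when every local function is convex. That case, the exact complexity on general networks, and the remaining range of $p$ are open.

\end{document}
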